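# Online Percentile Billing with Heterogeneous Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandwidth is usually billed at a percentile, so the busiest time slots of every link are free. The theory of online bandwidth cost minimization, with or without predictions, replaces the percentile by the maximum. We analyze the percentile itself, for any number of links with arbitrary prices and capacities. Over $T$ slots, give the online algorithm $K$ free slots per link and the offline optimum $k$. Without predictions, a square-root law holds. No randomized algorithm has a bounded competitive ratio if $K<\sqrt{kT}-2k$, while a static rule is $(1+\epsilon)$-competitive with $K=\sqrt{8kT}+O(k/\epsilon)$. Given a look-ahead window of length $w$ and the optimal bill to within a factor $\eta\ge2$, the number of free slots needed to be 2-competitive is $\Theta(\min\{\sqrt{kT},\,kT/w,\,k\log\eta\})$. One deterministic algorithm attains this bound without trusting either predictor. We also treat bounded prices, average-based contracts and arbitrary routing constraints.

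## 1. Introduction

A large content provider sends its traffic over many links, and most are billed at the 95th percentile. The month is cut into five-minute slots, the busiest 5% of each link's slots are discarded, and the link is charged for its largest remaining load. Different links may discard different slots. Deciding when each link should burst is therefore an important part of controlling cost (Goldenberg et al., 2004; Singh et al., 2021).

Maghakian et al. (2023) introduced heterogeneous predictors with this application in mind. Their algorithms combine a *parameter predictor*, which estimates one number describing the optimum, with an *input predictor*, which forecasts a window of demand. Their model, however, bills each such link at its maximum load (see their footnote 1). In that model predictions can save at most a factor of 2. If all contracts are peak-based they save nothing, because filling the cheapest links first is optimal.

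This leaves the main questions open for the contracts actually in use. Can an online algorithm compete with an optimum that exploits its free slots? How much is each kind of predictor worth? Can both be used without knowing which is right?

**Our Contributions.** We answer all three questions up to constant factors. To our knowledge, these are the first competitive guarantees for routing over several percentile-billed links.

- *A square-root law* (Theorem 3.4). An online algorithm that may discard a fraction $p$ of the slots can nearly match an optimum that discards a fraction $\Theta(p^2)$. Against a stronger optimum, no price-independent ratio is possible.
- *The value of each predictor* (Theorem 4.5). A window of length $w$ lowers the threshold on $K$ to $\Theta(\min\{\sqrt{kT},kT/w\})$. Below the threshold, a prediction of the bill to within a factor $\eta$ gives optimal ratio $\eta^{\Theta(k/K)}$. The upper bounds are deterministic and the lower bounds allow randomization.
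- *Combination without selection* (Theorem 4.6). A single algorithm obtains all of these guarantees at once. Wrong predictions cannot destroy its prediction-free guarantee.

## 2. Background

Adler et al. (2011) study resources billed at their average (AVG) or maximum (MAX) load. They show that the offline optimum is described by a break-even point, and that the best competitive ratios are 2 for deterministic and $e/(e-1)$ for randomized algorithms. Maghakian et al. (2023) improve on the ratio 2 using a predicted break-even point and look-ahead windows.

Percentile contracts behave differently. The objective is not convex, and the offline problem is NP-hard (Adler et al., 2011). We will see that an online algorithm cannot compete on equal terms. We therefore use resource augmentation (Sleator & Tarjan, 1985), with free slots as the resource. As usual, *consistency* refers to the guarantee under correct predictions and *robustness* to the guarantee under arbitrary ones (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018).

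## 3. Percentile Billing with Constrained Resources

There are $m$ links, with prices $0<c_1\le\dots\le c_m$ and capacities $D_j>0$ summing to $D$. In slot $t\in\{1,\dots,T\}$ a demand $d(t)\in[0,D]$ arrives. It must immediately be split into amounts $y_j(t)\in[0,D_j]$. With $K$ free slots, the *billed level* $y_j^{[K+1]}$ of link $j$ is its $(K+1)$-th largest amount, padding with zeros if necessary. The cost is

$$C_K(y)=\sum_j c_j\,y_j^{[K+1]}.\tag{1}$$

Let $\mathrm{OPT}_k(d)=\min_y C_k(y)$. The case $k=0$ is the MAX model. We fix $1\le k<T$ and $K$, and write $r=K/k$. An algorithm is *$R$-competitive* if $\mathbb E\,C_K\le R\cdot\mathrm{OPT}_k$ for all links and all demand sequences. The links and $T$ are known in advance. All proofs are in the appendix.

### 3.1. Approximate Break-Even Structure of the Offline Optimal

Let $P(\beta)$ be the cost of buying $\beta$ units of capacity, cheapest first. For a *budget* $V\ge0$, define the break-even point $\beta^V$ by $P(\beta^V)=\min\{V,P(D)\}$. Let $b_j^V$ be the amount so bought on link $j$, and let $h_j^V=D_j-b_j^V$ be its *headroom*. A set $S$ of links *covers* slot $t$ at budget $V$ if

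$$\sum_{j\in S}h_j^V\ \ge\ d(t)-\beta^V,\qquad\text{equivalently}\qquad \sum_{j\in S}D_j+\sum_{j\notin S}b_j^V\ \ge\ d(t).$$

Covering is preserved when $S$ or $V$ grows.

A *schedule* is a sequence of sets $S_t$. Its *load* is the largest number of these sets containing any one link. To *burst* $S_t$ means to fill the links of $S_t$ first, and then the others from cheapest to most expensive.

**Lemma 3.1.** *If a schedule has load at most $K_1$ and covers all but $K_2$ slots at budget $V$, then bursting it gives $C_K\le V$ for every $K\ge K_1+K_2$.*

The routing does not depend on $V$, so the budget can be chosen in hindsight. The converse of Lemma 3.1 holds approximately. Call $V$ *$a$-feasible* for a set of slots if some schedule of load at most $k$ covers all but at most $ak$ of them at budget $V$.

**Lemma 3.2.** *For $a>1$, every $V\ge\frac a{a-1}\mathrm{OPT}_k$ is $a$-feasible for the whole horizon.*

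We will often use the following count. Suppose that a schedule has load at most $k$, that $h\ge0$, and that $\sum_{j\in S_t}h_j\ge x_t\ge0$ for all $t\in I$. Since $\min\{\cdot,s\}$ is subadditive,

$$\sum_{t\in I}\min\{x_t,s\}\ \le\ k\sum_j\min\{h_j,s\}\qquad\text{for all }s>0.\tag{2}$$

### 3.2. A Near-Optimal Algorithm without Predictions

Rotating traffic among links to use their free slots is operator folklore (NANOG, 2001). The difficulty is to find one rotation that works for every budget, since the final budget is unknown. List scheduling (Graham, 1966) in order of decreasing *price* provides it.

> **Algorithm 1** `Lanes`$(q)$
> 1. Start with $q$ empty sets, called lanes.
> 2. For $j=m,m-1,\dots,1$, add link $j$ to a lane of smallest total capacity.
> 3. In slot $t$, burst lane $t \bmod q$.

**Lemma 3.3.** *If $V$ is $a$-feasible, then all but at most $(2q+a)k$ slots are covered at budget $V$ by every one of the $q$ lanes.*

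**Theorem 3.4 (Square-root law).**

*(a) Let $a>1$ and $K\ge\sqrt{8kT}+(a+3)k$. Then `Lanes` with $q=\lceil\sqrt{T/(2k)}\rceil$ is $\frac a{a-1}$-competitive.*

*(b) If $K<\sqrt{kT}-2k$, no randomized algorithm is $R$-competitive for any finite $R$, even on links of equal capacity.*

As $k/T\to0$, the best ratio thus falls from infinity to $1+o(1)$ while $K$ grows by a factor of only $\sqrt8+o(1)$.

## 4. Online Algorithms with Predictions

We now show how each predictor reduces the number of free slots required.

### 4.1. Parameter Predictions

The parameter predictor outputs an interval $[\hat V,\eta\hat V]$ that is meant to contain $\mathrm{OPT}_k$. Through $P$, this is an interval for the break-even point.

Even an exact budget leaves an online problem. An excess demand can be covered by one large link or by many small ones, and later slots may need either kind. The following rule resolves this choice at a constant-factor loss in load.

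Fix a headroom vector $h$ and a power of two $a=2^\alpha\ge2$. Rank the links by decreasing headroom, padding with links of zero headroom. For $i\ge0$, let *group* $G_i$ consist of ranks $2^i,\dots,2^{i+1}-1$. Set

$$u_i=2^i\min_{j\in G_i}h_j,\qquad U_i=\sum_{l\ge i}u_l .$$

A request $x>0$ is *heavy* if $x>U_\alpha/2^{\alpha+1}$. For any other request:

- let $i=i(x)\ge\alpha$ be the largest index with $x\le U_i/2^{i+1}$;
- let $l(x)$ be the least $l\ge i$ with $u_i+\dots+u_l\ge2^ix$;
- take a $2^{-i}$ fraction of the links of each group $G_i,\dots,G_{l(x)}$.

Whichever links are taken, their headroom is at least $2^{-i}(u_i+\dots+u_{l(x)})\ge x$. No padding link is taken, because $u_{l(x)}>0$.

**Lemma 4.1.** *Suppose that a collection of requests satisfies (2) after at most $ak$ of them are removed. Then at most $7ak$ requests are heavy, and the fractions taken from any one group sum to at most $37k$.*

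> **Algorithm 2** `parBurst`$(a,L)$
> 1. For each $V\in\{\frac a{a-1}\eta^{i/L}\hat V: i=1,\dots,L\}$, run a copy of the rule on $h^V$. Each copy takes the links of each group in cyclic order.
> 2. In slot $t$, give each copy the request $d(t)-\beta^V$, unless it is heavy or nonpositive.
> 3. Stop a copy permanently if its load is about to exceed $37k$.
> 4. Burst the union of the sets chosen by the copies.

**Theorem 4.2.** *If $K\ge(37L+7a)k$ and $\mathrm{OPT}_k\le\eta\hat V$, then `parBurst` has $C_K\le\frac a{a-1}\,\eta^{1/L}\max\{\mathrm{OPT}_k,\hat V\}$.*

One number, correct to within a constant factor, therefore replaces $\sqrt{kT}$ by $O(k)$.

### 4.2. Input Predictions

In slot $t$, the input predictor forecasts the demands of slots $t,\dots,t+w-1$, where $1\le w\le T$. Cut the horizon into blocks of length $w$. Let $\hat d\in[0,D]^T$ consist of the forecasts made at the start of each block. Let $\epsilon_{\rm in}$ be the number of slots with $d(t)>\hat d(t)$.

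> **Algorithm 3** `inBurst`$(a)$, for an integer $a\ge2$
> 1. Build $a$ lanes as in Algorithm 1.
> 2. At the start of a block, find the least budget that is $a$-feasible for its forecast, and a schedule witnessing this.
> 3. Add lanes, in cyclic order, to the at most $ak$ slots left uncovered.
> 4. Burst the resulting schedule.

**Theorem 4.3.** *If $K\ge2k\lceil T/w\rceil+3ak+\epsilon_{\rm in}$, then `inBurst` has $C_K\le\frac a{a-1}\mathrm{OPT}_k(\hat d)$.*

### 4.3. Comparison of Online Algorithms

#### 4.3.1. Optimality

One lower bound shows that all three algorithms are optimal up to constants. It applies even to algorithms that receive both predictions and may trust them.

**Theorem 4.4.** *Let $n\le T$ be a positive integer, let $w'=\lfloor (w-1)/\lfloor T/n\rfloor\rfloor$, and suppose that*

$$\Delta:=\frac{\sqrt{kn}-2k-K-w'}{n}>0 .$$

*For every $\eta>1$, every randomized algorithm with exact windows of length $w$ has competitive ratio at least $\eta^\Delta$ in each of these settings:*

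*(a) all capacities are equal and $c_m/c_1\le\eta$;*

*(b) the algorithm is given an interval $[\hat V,\eta\hat V]$ that contains $\mathrm{OPT}_k$.*

For example, take a 30-day month with both sides billed at the 95th percentile, so that $n=T=8640$ and $K=k=432$. No price-independent ratio is possible, even with two days of exact look-ahead ($w=576$).

**Theorem 4.5 (Value of the predictors).** *Suppose that both predictions are correct and $\eta\ge2$. Let $M=\min\{\sqrt{kT},kT/w\}$. The following hold for both deterministic and randomized algorithms, with absolute constants.*

*(a) The least $K$ that admits a 2-competitive algorithm is $\Theta(\min\{M,\,k\log\eta\})$.*

*(b) If $300k\le K\le M/52$, the optimal competitive ratio is $\eta^{\Theta(k/K)}$.*

| Information | Algorithm | Free slots needed for ratio 2 |
|---|---|---|
| None | `Lanes` | $\Theta(\sqrt{kT})$ |
| Window of length $w$ | `inBurst` or `Lanes` | $\Theta(\min\{\sqrt{kT},\,kT/w\})$ |
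| Bill within a factor $\eta$ | `parBurst` or `Lanes` | $\Theta(\min\{\sqrt{kT},\,k\log\eta\})$ |
| Both | `hetBurst` (Section 4.4) | $\Theta(\min\{\sqrt{kT},\,kT/w,\,k\log\eta\})$ |

*Table 1. A window changes the order of the threshold only when it is longer than $\sqrt{kT}$. Even a very rough estimate of the bill changes it.*

#### 4.3.2. Computational Complexity

After sorting and building the lanes or groups, `Lanes` takes $O(m)$ time per slot and `parBurst` takes $O(Lm)$. Neither solves an offline problem. Step 2 of `inBurst` is a finite combinatorial search. We make no efficiency claim for it or for the algorithms of Section 5.

### 4.4. Robust Data-Driven Decision Making

Adding links to a burst never uncovers a slot, and Lemma 3.1 chooses the budget in hindsight. Consequently there is no need to decide which predictor to follow.

> **Algorithm 4** `hetBurst`, for $r=K/k\ge300$
> 1. Let $a$ be the largest power of two that is at most $r/32$. Let $k_0=\min\{k,\lfloor K^2/(81T)\rfloor\}$.
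> 2. Generate the schedules of `parBurst`$(a,\lfloor r/148\rfloor)$, of `inBurst`$(a)$ and, if $k_0\ge1$, of `Lanes`$(\lfloor K/(16k_0)\rfloor)$.
> 3. Drop a schedule permanently if its load is about to exceed $K/4$.
> 4. Burst the union of the remaining schedules.

**Theorem 4.6.** *For all demands and all predictions, `hetBurst` has $C_K\le(1+75/r)X$ for each of the following values of $X$:*

*(i) $\mathrm{OPT}_{k_0}(d)$, unconditionally;*

*(ii) $\eta^{300/r}\max\{\mathrm{OPT}_k(d),\hat V\}$, if $\mathrm{OPT}_k(d)\le\eta\hat V$;*

*(iii) $\mathrm{OPT}_k(\hat d)$, if $K\ge16kT/w$ and $\epsilon_{\rm in}\le K/8$.*

Each of the consistency guarantees (ii) and (iii) holds however wrong the other predictor is. The robustness guarantee (i) also has ratio $1+O(1/r)$. Bad predictions weaken only the benchmark, to $k_0$ free slots, and Theorem 3.4(b) shows that the order $K^2/T$ cannot be improved.

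## 5. Extensions

### 5.1. Bounded Prices

Theorem 3.4(b) uses widely spread prices. A bound on $\mu=c_m/c_1$ can take the place of a parameter prediction, although it says nothing about the scale of the bill.

**Theorem 5.1.** *For every integer $L\ge1$ and $K\ge227(L+1)k$, there is a deterministic algorithm without predictions that is $3(4\mu T/k)^{1/L}$-competitive.*

Combine this with Theorem 4.4(a), choosing $n$ as in Appendix B.5. For $454k\le K\le\sqrt{kT}/52$, the optimal ratio lies between $\mu^{\Omega(k/K)}$ and $3(\mu T/k)^{O(k/K)}$.

### 5.2. Average-Based Contracts

Now add any number of capacitated AVG resources, the cheapest with price $c_1^{\mathcal N}>0$. This is the full problem of Maghakian et al. (2023), with percentiles in place of maxima. Let $\mu^+=Tc_m/c_1^{\mathcal N}$ as in their paper, and let $L=\lceil\log_2(2+T\mu^+)\rceil$.

**Theorem 5.2.** *With AVG resources, there is a deterministic 24-competitive algorithm without predictions for $K=O(\sqrt{kTL}+kL)$.*

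### 5.3. Arbitrary Routing Constraints

In a real network, each client can use only some links. More generally, let slot $t$ reveal an arbitrary nonempty compact set $Y_t\subset\mathbb R_{\ge0}^m$ from which $y(t)$ must be chosen. The square-root law persists, with a factor depending on $m$.

**Theorem 5.3.**

*(a) Let $m\ge2$ and $K\ge2(1+\sqrt{\ln m})\sqrt{kT}+\ln m+1$. There is a deterministic algorithm that pays no more on any link than the optimum pays on its costliest link. In particular, it is $m$-competitive.*

*(b) Let $N\ge2$ and $L\ge1$ be integers, $m=N^{2L}$ and $T=kLN(N-1)/2$. If $K<\frac12\sqrt{kT\ln m/\ln(4T/k)}$, no deterministic algorithm has a price-independent ratio, even when the only constraints are link capacities and client eligibility.*

## 6. Related Work

Goldenberg et al. (2004) solve offline percentile billing without capacity constraints, and evaluate forecast-based online heuristics. Later work includes stochastic optimization (Zhan et al., 2016) and cloud traffic engineering (Singh et al., 2021). The closest worst-case analysis is by Golubchik et al. (2013). They consider sending traffic that may be delayed, give an optimal offline algorithm, and prove a negative result for deterministic online algorithms. Their decision is when to send traffic, whereas ours is where.

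Algorithms with several predictions of one quantity are studied by Gollapudi & Panigrahi (2019) and Anand et al. (2022). The two predictor types used here are those of Maghakian et al. (2023).

Spreading a request over a range of ranks, as in Section 4.1, is related to load balancing on hierarchical servers (Bar-Noy et al., 2001). There a job needs one server, and many small servers cannot replace a large one. Theorems 5.1 and 5.2 use the standard doubling technique. Theorem 5.3(a) uses exponential weights as in Aspnes et al. (1997).

## 7. Conclusion

Under percentile billing, not knowing the future costs $\Theta(\sqrt{kT})$ free slots. Each of the two predictors can reduce this by an unbounded factor, and the better reduction is available without knowing which predictor is right.

Our constants are not optimized, and they matter at the scale of a one-month horizon. The leading constant of the square-root law, between 1 and $\sqrt8$, remains open. So do the best competitive ratios in Sections 5.2 and 5.3.

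## A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

The restriction of $b^V$ to the complement of $S_t$ is a cheapest-first allocation on that complement. In a covered slot, the traffic left for the complement is at most $\sum_{j\notin S_t}b_j^V$. Hence $y_j(t)\le b_j^V$ for all $j\notin S_t$.

So link $j$ exceeds $b_j^V$ in at most $K_1+K_2$ slots, and $C_K\le\sum_jc_jb_j^V\le V$. ∎

### A.2. Proof of Lemma 3.2

Let $y^*$ be optimal, with billed levels $b^*$. The schedule $S_t^*=\{j:y_j^*(t)>b_j^*\}$ has load at most $k$, and

$$d(t)\le\sum_{j\in S_t^*}D_j+\sum_{j\notin S_t^*}b_j^*.$$

If $V=0$ (so that $b^*=0$) or $V\ge P(D)$, this schedule covers every slot.

Otherwise $\sum_jc_jb_j^V=V>0$, and $\sum_t\sum_{j\in S_t^*}c_jb_j^V\le kV$. The inner sum therefore exceeds $V/a$ in at most $ak$ slots.

In any other slot, the restriction of $b^V$ to the complement of $S_t^*$ costs at least $(1-1/a)V\ge\mathrm{OPT}_k$. This is at least the cost of the same restriction of $b^*$. A cheapest-first allocation has the largest volume among allocations of no greater cost. Thus $\sum_{j\notin S_t^*}b_j^V\ge\sum_{j\notin S_t^*}b_j^*$, and the slot is covered. ∎

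### A.3. Proof of Lemma 3.3

Write $h=h^V$. There is an index $i$ with $h_j=0$ for $j<i$ and $h_j=D_j$ for $j>i$. The lane chosen for a link does not depend on that link's own size. So the placement of links $m,\dots,i$ is also a valid run of step 2 on the sizes $h_m,\dots,h_i$.

Let $x$ be the smallest total headroom of a lane. When a lane received its last link among $m,\dots,i$, it was a smallest lane, and so had headroom at most $x$. Therefore

$$\sum_j\min\{h_j,s\}\le q(x+s)\qquad\text{for all }s>0 .$$

If some lane fails to cover slot $t$, then $x_t:=d(t)-\beta^V>x$. At most $ak$ such slots are left uncovered by the schedule witnessing feasibility. Let $I$ consist of the others. If $I\ne\emptyset$, apply (2) with $s=\min_{t\in I}x_t>x$. This gives $|I|s\le kq(x+s)\le2kqs$. ∎

### A.4. Proof of Theorem 3.4

For (a), Lemmas 3.1–3.3 show that $K\ge\lceil T/q\rceil+(2q+a)k$ suffices. For the given $q$, we have $\lceil T/q\rceil\le\sqrt{2kT}+1$ and $2qk\le\sqrt{2kT}+2k$.

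Part (b) is Theorem 4.4(a) with $w=1$, $n=T$ and $\eta\to\infty$. ∎

## B. Proofs for Section 4

### B.1. Proof of Lemma 4.1

Call the requests that are not removed *regular*. The groups $G_0,\dots,G_i$ contain fewer than $2^{i+1}$ links, and $G_{l+1}$ has total headroom at most $2u_l$. By (2), for all $i$ and all $s>0$,

$$\sum_{x\text{ regular}}\min\{x,s\}\le k(2^{i+1}s+2U_i).\tag{3}$$

Let $n_i$ count the regular requests larger than $U_i/2^{i+1}$. Taking $s$ in (3) to be the smallest of them gives $n_i\le6\cdot2^ik$. So at most $n_\alpha+ak\le7ak$ requests are heavy.

Now fix a group $G_l$. Three kinds of request use it.

*Removed requests.* Each takes a fraction of at most $1/a$, for a total of at most $k$.

*Regular requests with $i(x)=l$.* There are at most $n_{l+1}$ of them. Each takes $2^{-l}$, for a total of at most $12k$.

*Regular requests with $i=i(x)<l\le l(x)$.* Minimality of $l(x)$ gives $U_i-U_l<2^ix\le U_i/2$. Maximality of $i$ gives $x>U_{i+1}/2^{i+2}\ge U_l/2^{i+2}$. Hence

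$$U_i<2U_l\qquad\text{and}\qquad2^{-i}<4x/U_l .$$

Let $i_0$ be the least value of $i(x)$ among these requests, and let $s=U_{i_0}/2^{i_0+1}$. All of them have $x\le s$. By (3), they sum to at most $3kU_{i_0}<6kU_l$. Their fractions therefore sum to at most $24k$.

The total is at most $37k$. ∎

### B.2. Proof of Theorem 4.2

The union of the copies has load at most $37kL$. Take the least $i\ge1$ with $\eta^{i/L}\hat V\ge\mathrm{OPT}_k$. Its budget $V$ is at most the claimed bound, and is $a$-feasible by Lemma 3.2.

By (2), the positive excesses $d(t)-\beta^V$ satisfy the hypothesis of Lemma 4.1. Taking links cyclically then gives this copy load at most $37k$. So it is never stopped, and it covers all but $7ak$ slots at budget $V$. Apply Lemma 3.1. ∎

### B.3. Proof of Theorem 4.3

In each block, steps 2 and 3 each contribute load at most $k$.

Let $V=\frac a{a-1}\mathrm{OPT}_k(\hat d)$. It is $a$-feasible for $\hat d$, and hence for each block. So every budget found in step 2 is at most $V$.

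A slot whose forecast is not covered at budget $V$ must therefore have received a lane that fails to cover it. By Lemma 3.3 with $q=a$, the whole horizon contains at most $3ak$ such slots. For the true demands, at most $\epsilon_{\rm in}$ further slots are uncovered. Apply Lemma 3.1. ∎

### B.4. Proof of Theorem 4.4

The demand rises steadily, staying a fixed distance above a level that the optimum can afford. Because the input may stop at any time, the algorithm must keep its billed bandwidth near that level throughout. Its free slots cannot carry the difference.

**The instances.** Let $x=\sqrt{k/n}$ and $D=1+2x$. Take $m$ links of capacity $\gamma=D/m\le2x/3$. Choose prices so that $1+P(\beta)=\eta^{\beta/D}$ whenever $\beta$ is a multiple of $\gamma$. Then $c_m/c_1\le\eta$, and convexity gives $1+P(\beta)\ge\eta^{\beta/D}$ on all of $[0,D]$.

For $i=1,\dots,n$, let $z_i=\sqrt{1-i/n}$ and

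$$\beta_i=\gamma\left\lceil\frac{1-z_i}\gamma\right\rceil,\qquad d_i=\gamma\left\lfloor\frac{1-z_i+x}\gamma\right\rfloor .$$

Both lie in $[0,D]$, and $d_i-\beta_i\ge x-2\gamma$. Let $t_i=i\lfloor T/n\rfloor$. Instance $I_i$ has demand $d_s$ in slot $t_s$ for each $s\le i$, and zero demand elsewhere.

**The optimum.** We claim that $\mathrm{OPT}_k(I_i)\le P(\beta_i)$. Buy the cheapest $\beta_i/\gamma$ links in full. The excess $(d_s-\beta_i)^+$ is a multiple of $\gamma$ and is at most $(x+z_i-z_s)^+$, which is nondecreasing in $s$. Separating the term $s=i$ and comparing the rest with an integral,

$$\sum_{s\le i}(d_s-\beta_i)^+\le x+\int_{z_i}^{z_i+x}(x+z_i-z)\,2nz\,dz=x+k\Big(z_i+\frac x3\Big)\le k\Big(z_i+\frac{4x}3\Big).$$

The unbought links have total capacity $D-\beta_i\ge z_i+2x-\gamma\ge z_i+4x/3$, and each single excess is at most $x$. Assign whole unbought links to the excesses in cyclic order. No link is used twice in one slot, or more than $k$ times overall. This proves the claim.

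**What free slots can carry.** Run the algorithm on $I_n$. Let $b_j(i)$ be the $(K+1)$-th largest of $y_j(t_1),\dots,y_j(t_i)$, and let $B_i=\sum_jb_j(i)$.

Appending $y_j(t_i)$ increases the sum of the $K$ largest entries by exactly $(y_j(t_i)-b_j(i))^+$. Indeed, if the new entry joins the top $K$, the entry it displaces is $b_j(i)$. Otherwise $y_j(t_i)\le b_j(i)$. That sum never exceeds $K\gamma$. Adding over all links gives, for every outcome of the algorithm's coins,

$$\sum_{i=1}^n(d_i-B_i)\le KD.\tag{4}$$

**What competitiveness requires.** Suppose that the algorithm is $R$-competitive. We may assume $R\ge1$, since $\eta^\Delta>1$. Let $i'=\min\{i+w',n\}$. Through slot $t_i$, the algorithm cannot distinguish $I_{i'}$ from $I_n$. Billed levels never fall, so its expected cost on $I_{i'}$ is at least $\mathbb E\,P(B_i)$. By Jensen's inequality,

$$\eta^{\mathbb EB_i/D}\le1+\mathbb E\,P(B_i)\le R\,(1+P(\beta_{i'}))=R\,\eta^{\beta_{i'}/D}.\tag{5}$$

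Thus $\mathbb EB_i\le\beta_{i'}+D\log_\eta R$. Also $\sum_i(\beta_{i'}-\beta_i)\le w'D$. Substituting into (4),

$$\log_\eta R\ \ge\ \frac{x-2\gamma}{1+2x}-\frac{K+w'}n .$$

Let $\gamma\to0$ and use $x/(1+2x)\ge x-2x^2$. This gives $\log_\eta R\ge\Delta$ and proves (a).

**A correct parameter prediction.** For (b), add a link of large capacity $H$ and price $1/H$, and add $H$ to the demand of every slot. Every routing puts at least $H-D$ on the new link in every slot. Since $\Delta>0$ implies $K<T$, both the algorithm and the optimum pay at least $\hat V:=1-D/H$ for this link. Moreover,

$$\mathrm{OPT}_k(I_i)\le1+P(\beta_i)\le\eta^{(1+\gamma)/D}<\eta .$$

For large $H$, the single interval $[\hat V,\eta\hat V]$ is therefore correct for all $n$ instances.

The original links still carry at least $d_i$ in slot $t_i$, so (4) holds for them. The expected cost on $I_{i'}$ is at least $\hat V(1+\mathbb E\,P(B_i))$, so (5) holds with $R/\hat V$ in place of $R$. Let $H\to\infty$ and then $\gamma\to0$. ∎

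### B.5. Proof of Theorem 4.5

*Lower bounds.* Suppose $k\le K\le M/52$. Take $n=\lceil25K^2/k\rceil\le26K^2/k\le T$. Then $w'\le2wn/T\le52wK^2/(kT)\le K$, so

$$\Delta\ge\frac{5K-2k-2K}{n}\ge\frac k{26K}.$$

By Theorem 4.4, the ratio is at least $\eta^{k/(26K)}$. This is the lower bound in (b). It also shows that ratio 2 with $K\ge k$ requires $K>M/52$ or $K\ge\frac k{26}\log_2\eta$.

If $K<k$, the ratio is unbounded on a single link: use $k$ huge demands and $T-k$ unit demands.

*Upper bounds.* For (a), use Theorem 3.4(a) with $a=2$, Theorem 4.3 with $a=2$, or Theorem 4.2 with $a=4$ and $L=\lceil\log_{3/2}\eta\rceil$. For (b), use Theorem 4.6(ii), noting that $1+75/r\le\eta^{109/r}$. ∎

### B.6. Proof of Theorem 4.6

We have $a\ge8$ and $a>r/64$, so $\frac a{a-1}\le1+75/r$. The union has load at most $3K/4$. By Lemma 3.1, it suffices in each case to find one schedule that is never dropped and leaves at most $K/4$ slots uncovered at the claimed budget.

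(i) If $k_0=0$, even the empty set covers every slot at budget $\mathrm{OPT}_0=P(\max_td(t))$. Otherwise $K/k_0\ge300$ gives $q\ge K/(17k_0)$. The lanes then have load $\lceil T/q\rceil\le17K/81+1\le K/4$. By Lemmas 3.2 and 3.3 applied with $k_0$, they leave at most $(2q+a)k_0\le K/8+K/32$ slots uncovered.

(ii) With $L=\lfloor r/148\rfloor\ge r/300$, the load is at most $37kL\le K/4$. By Appendix B.2, at most $7ak\le K/4$ slots are uncovered.

(iii) The load is at most $2k\lceil T/w\rceil\le4kT/w\le K/4$. By Appendix B.3, at most $3ak+K/8\le K/4$ slots are uncovered. ∎

## C. Proofs for Section 5

In the first two proofs, rounding leaves zero unchanged, and a *phase* is a maximal run of slots with the same value $V_t$.

### C.1. Proof of Theorem 5.1

Let $\Lambda=\mu T/k$ and $\rho=(4\Lambda)^{1/L}$. Let $V_t$ be $2\,\mathrm{OPT}_k(d(1),\dots,d(t))$, rounded up to an integer power of $\rho$. It is nondecreasing in $t$, and is 2-feasible for slots $1,\dots,t$.

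Slot $t$ is *small* if $d(t)\le2\beta^{V_t}$, and *large* otherwise. A slot $s\le t$ is *live at time $t$* if $d(s)>V_t/(2\Lambda c_1)$. A slot that stops being live never becomes live again.

**The algorithm.** We use the rule of Section 4.1 with $a=2$, and burst all links for a heavy request.

- Each phase starts a new cyclic copy of the rule on $h^{V_t}$. Its small slots submit $d(t)-\beta^{V_t}$ when this is positive.
- Every large slot submits $d(t)$ to one permanent copy, built on the full capacities. In each group, this copy takes the links that it has used least often in non-heavy slots that are currently live.

Every slot is then covered at budget $V_t\le V_T$. By Lemma 4.1, the small slots of one phase contribute load at most $37k+14k=51k$.

**Load of the live slots.** At time $t$, call a phase *old* if its value $V$ is at most $V_t/(4\Lambda)$. At most $L$ phases are not old. An old value satisfies

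$$2\beta^V\le2V/c_1\le V_t/(2\Lambda c_1).\tag{6}$$

In particular, no small slot of an old phase is live.

Split the live large slots into at most $L+1$ parts: one for each phase that is not old, and one for all old phases together. Each part has a 2-feasible budget $V$ such that $d(s)>2\beta^V$ throughout the part. For the old part, take the value of the last old phase and use (6).

The witnessing sets then have capacity at least $d(s)-\beta^V\ge d(s)/2$, with at most $2k$ exceptions. So the demands of each part satisfy the hypothesis of Lemma 4.1 with $h_j=D_j$ and with $2k$ in place of $k$.

Consequently, at any time, at most $28k(L+1)$ live large slots are heavy. The others use an average link of any group at most $74k(L+1)$ times. A request takes at most half of a group, so each link it takes has a live count of at most twice this average. Apply this to the last time each link is taken. The slots live at time $T$ then have total load at most

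$$51kL+28k(L+1)+148k(L+1)+1\le K-k .$$

**The remaining slots.** Let $e_j$ be $1/k$ times the total traffic on link $j$ in slots that are not live at time $T$. Link $j$ exceeds $e_j$ in at most $k$ of these slots, and

$$\sum_jc_je_j\le\frac{c_mT}{k}\cdot\frac{V_T}{2\Lambda c_1}=\frac{V_T}2 .$$

So link $j$ exceeds $\max\{b_j^{V_T},e_j\}$ at most $K$ times in all. Hence $C_K\le\frac32V_T\le3\rho\,\mathrm{OPT}_k$. ∎

### C.2. Proof of Theorem 5.2

Let $A(x)$ be the least cost of carrying $x$ units on the AVG resources in one slot. It is zero for $x\le0$ and infinite beyond their capacity. In between, its slope is at least $c_1^{\mathcal N}/T$. Demands may now be as large as the combined capacity. Every routing pays at least $A(d(t)-D)$ in slot $t$. Let $A_0$ be the sum of these amounts.

Use $q=\lceil\sqrt{T/(kL)}\rceil\le T$ lanes, let $S_t$ be lane $t\bmod q$, and let $Q=(2q+2)k$. Define

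$$\kappa_t(V)=\sum_{j\in S_t}D_j+\sum_{j\notin S_t}b_j^V,\qquad f_t(V)=A(d(t)-\kappa_t(V))-A(d(t)-D),$$

$$W_t=\min_{V\ge0,\ |E|\le Q}\Big(V+\sum_{s\le t,\ s\notin E}f_s(V)\Big).$$

Each $f_t$ is nonnegative and nonincreasing. Apply Lemmas 3.2 and 3.3, with $a=2$, to the traffic that the optimum puts on percentile links. When $V$ is twice its percentile cost, $\kappa_t(V)$ is at least this traffic in all but $Q$ slots. Hence $W_T+A_0\le2\,\mathrm{OPT}_k$.

**The algorithm.** Let $V_t$ be $W_t$ rounded up to an integer power of 2. If $f_t(V_t)\le V_t/Q$, put $\min\{d(t),\kappa_t(V_t)\}$ on the percentile links. Otherwise *spill*, putting $\min\{d(t),D\}$ on them. In both cases burst $S_t$, and send the rest over AVG resources.

**One phase.** Consider a phase of value $V$, and the minimizer at its last slot $t$. It gives $\sum_{s\le t,\,s\notin E}f_s(V)\le V$. So the phase has at most $2Q$ spills, and its AVG cost above the unavoidable amount is at most $2V$. The total AVG cost is thus at most $A_0+4V_T$.

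**Old phases.** Call a phase old if its value is at most $V'=V_T/2^L$. By the minimizer at the last old slot, all but $Q$ old slots have $f_s(V')\le V'$. In those slots,

$$\min\{d(s),D\}\le\kappa_s(V')+x,\qquad x:=TV'/c_1^{\mathcal N}.$$

For each lane $S$, let $z^S$ allocate the next $x$ units above $b^{V'}$, cheapest first, outside $S$ (or all that remain, if fewer). In the slots just described, the traffic outside $S_s$ is at most $b^{V'}+z^{S_s}$. The vector $z=\sum_Sz^S$ costs at most $qc_mx=q\mu^+V'\le V_T$.

**Total.** A link exceeds $b^{V_T}+z$ only in its own lane's slots, in spills of the at most $L$ phases that are not old, and in $Q$ old slots. So $K=\lceil T/q\rceil+(2L+1)Q=O(\sqrt{kTL}+kL)$ suffices for percentile cost $2V_T$. The total cost is at most $A_0+6V_T\le A_0+12W_T\le24\,\mathrm{OPT}_k$. ∎

### C.3. Proof of Theorem 5.3

**(a)** Let $\theta=\sqrt{k/T}$, $\epsilon=\sqrt{\ln m/(kT)}$ and $S(y,v)=\{j:c_jy_j>v\}$. Start with weights $\pi_j(1)=1$, and write $Z_t=\sum_j\pi_j(t)$. In slot $t$, choose $y(t)\in Y_t$ and $v_t\ge0$ to minimize $v_t$ subject to

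$$\sum_{j\in S(y(t),v_t)}\pi_j(t)\le\theta Z_t .$$

The minimum exists because the feasible pairs form a nonempty closed set and $Y_t$ is compact. Let $S_t=S(y(t),v_t)$, and multiply the weights of the links in $S_t$ by $1+\epsilon$.

We have $Z_{t+1}\le(1+\epsilon\theta)Z_t$ and $\epsilon\theta T=\sqrt{\ln m}$. Using $1/\ln(1+\epsilon)\le1/\epsilon+1/2$, the load of $(S_t)$ is at most

$$\frac{\ln m+\epsilon\theta T}{\ln(1+\epsilon)}\le(1+\sqrt{\ln m})\sqrt{kT}+\ln m+1 .$$

Let $v^*$ be the largest single-link bill of an optimum $y^*$. The schedule $S_t^*=S(y^*(t),v^*)$ has load at most $k$. If $v_t>v^*$, then $\sum_{j\in S_t^*}\pi_j(t)/Z_t>\theta$. Since $Z_t$ is nondecreasing,

$$\frac{\pi_j(t)}{Z_t}\le p_j:=\frac1m+\sum_{s=1}^T\frac{\pi_j(s+1)-\pi_j(s)}{Z_s},\qquad\sum_jp_j\le1+\epsilon\theta T .$$

So $v_t>v^*$ in at most $k\sum_jp_j/\theta\le(1+\sqrt{\ln m})\sqrt{kT}$ slots. Finally, $c_jy_j(t)>v^*$ requires $j\in S_t$ or $v_t>v^*$. This happens at most $K$ times, so link $j$ is billed at most $v^*$.

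**(b)** Give link $j$ capacity 1 and price $\rho^j$. The adversary plays $L$ rounds, starting with all links as *candidates*.

In a round, split the candidates in increasing price order into $N$ equal *tiers*. Partition them into *teams* with one link from each tier, and give each team a client that may use only that team. Stage $i=1,\dots,N$ lasts $(N-i)k$ slots, in each of which every client demands $i$. In such a slot, every team has a link of tier at least $i$ carrying at least $1/N$. Give that link a *mark*.

End the round after the first stage $i$ at which at least a $1/N$ fraction of tier $i$ has received at least $k(N-1)/2$ marks in this round. Such a stage exists. If all stages ran, each team would receive $kN(N-1)/2$ marks, so one of its links would have enough. Some tier $i$ would then contain such a link for at least a $1/N$ fraction of the teams, and tier $i$ receives no marks after stage $i$.

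Keep exactly a $1/N$ fraction of tier $i$, all with enough marks, as the new candidates. Each round divides their number by $N^2$. After $L$ rounds, which take at most $T$ slots, one link $j^*$ remains. Any remaining slots have zero demand.

Since $N^2\le4T/k$, we have $L\ge\ln m/\ln(4T/k)$. So the number of marks on $j^*$ is at least

$$\frac{kL(N-1)}2=\sqrt{\frac{kTL(N-1)}{2N}}\ge\frac12\sqrt{kTL}>K .$$

The algorithm therefore pays at least $\rho^{j^*}/N$.

Offline, buy all links cheaper than $j^*$, at cost less than $\rho^{j^*}/(\rho-1)$. Consider a round that ended with stage $i$. Link $j^*$ lies in tier $i$, so tiers $1,\dots,i-1$ are bought, and they serve all earlier stages. In stage $i$, each client needs one more unit for $(N-i)k$ slots. Its links in tiers $i+1,\dots,N$ supply this for $k$ slots each, and these links burst in no other round.

The ratio is thus at least $(\rho-1)/N$, which is unbounded as $\rho\to\infty$. ∎
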